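# ADMISSIBLE IMPROVEMENTS OF THE STEIN-TYPE ESTIMATING FUNCTION OF A LOCATION VECTOR

Claude

*Autonomous unpublished manuscript*

Estimating functions for a location vector in dimension $p\ge3$ are compared by their mean squared norms. Ohnishi and Yanagimoto used the Coulomb potential to improve upon the likelihood estimating function whenever the Fisher information is finite. Under the same assumption, we construct an explicit function which is strictly better than theirs at every parameter value and adds a further term to their Pythagorean relationship. A projection then gives an admissible improvement. For spherical $t$ distributions, including the Cauchy, an admissible improvement is found in closed form. The estimating function of the harmonic prior is shown to be admissible if the error has a finite $\log\log$ moment, and no smaller power of $\log\log$ suffices.

*Key words and phrases:* Admissibility, Coulomb potential function, estimating function, Hardy's inequality, harmonic prior, Pythagorean relationship.

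## 1. Introduction

Once the usual estimator of a normal mean had been improved upon by James and Stein (1961), it was natural to ask where the improvements stop. In the normal case, the generalized Bayes estimator of the harmonic prior dominates the usual estimator (Stein, 1981), is admissible (Brown, 1971), and dominates the James-Stein estimator (Kubokawa, 1991). For spherically symmetric errors under quadratic loss, Maruyama (2003) improved upon the James-Stein estimator, and Maruyama and Takemura (2008) proved admissibility for the harmonic prior under polynomial tail conditions. Takanashi and McAlinn (2026) study admissibility of predictive densities in infinitely divisible location models.

Ohnishi and Yanagimoto (2003), hereafter OY, found a form of the Stein phenomenon which needs neither symmetry nor moments. Let $x\in\mathbb R^p$, $p\ge3$, have a positive $\mathcal C^1$ density $f(x-\mu)$ with finite Fisher information. With the Coulomb potential $u_C(x)=\|x\|^{2-p}$, put
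$$G_M=-\nabla\log f(x-\mu),\qquad G_S=G_M+\nabla\log u_C(x).$$
Their main result, Theorem 3.2, is the Pythagorean relationship
$$E\|G_M\|^2=E\|G_S\|^2+E\|G_M-G_S\|^2. \tag{1.1}$$
They improved upon $G_S$ for certain spherically symmetric or product densities, under conditions on the shape of the score. Admissibility was not treated.

The purpose of this paper is to go beyond (1.1) in its full generality. For every $f$ with finite Fisher information and every $p\ge3$, we construct an explicit $G_\tau$ which is strictly better than $G_S$ at every $\mu$ and satisfies
$$E\|G_M\|^2\ \ge\ E\|G_\tau\|^2+E\|G_M-G_S\|^2+E\|G_S-G_\tau\|^2. \tag{1.2}$$
There is also an admissible function, defined by a projection, which is at least as good as $G_\tau$.

The obstacle is that (1.1) is a form of Hardy's inequality, whose weight cannot be enlarged pointwise (see Devyver, Fraas and Pinchover, 2014). Thus unbiased estimates of risk cannot give an improvement by pointwise comparison. A loss near the origin has to be offset on average under every translate of $f$. We offset it by a term built from the local Fisher information of $f$.

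Two closed-form results complement this. For each spherical $t$ distribution we give an admissible function dominating $G_S$, which carries Kubokawa's theorem over to these heavy-tailed laws under the present criterion. For general $f$, the function of the harmonic prior dominates $G_M$. It is admissible if $E\log\log(3+\|x-\mu\|)<\infty$, but it can be inadmissible when this moment is replaced by that of any smaller power of $\log\log$.

All comparisons concern the criterion of OY, which coincides with mean squared error in the standard normal case. We do not claim dominance over their positive-part functions.

The paper proceeds as follows. Section 2 states the criterion and two limits on possible improvements. Section 3 proves (1.2). Section 4 treats the $t$ distributions and Section 5 the harmonic prior. Section 6 gives electrostatic interpretations and an extension to several point charges. Four technical lemmas are proved in the Appendix.

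## 2. Formulation of the problem

Throughout, $f$ is a probability density on $\mathbb R^p$ with *finite Fisher information*, by which we mean $\sqrt f\in H^1(\mathbb R^p)$. This covers the densities of OY and does not require positivity or continuity. Write
$$I=4\int\|\nabla\sqrt f\|^2dx,\qquad \psi_\mu(x)=\sqrt{f(x-\mu)},\qquad Z=x-\mu,\qquad r=\|x\|,\qquad q=p-2.$$
The center of shrinkage is placed at the origin, which is no restriction. We assume $p\ge3$ except in Proposition 2.1(i) and Lemma 2. Then $\triangle u_C=-c_p\delta_0$, where $c_p=q\omega_p$ and $\omega_p$ is the area of the unit sphere.

A measurable vector field $U$ defines the function $G=G_M-U(x)$, whose risk is
$$R(\mu,U)=E\|G\|^2=\int\|2\nabla\psi_\mu+U\psi_\mu\|^2dx. \tag{2.1}$$
We call all such $G$ estimating functions and return to the existence of roots in Section 3. A function and its field carry the same subscript. Thus $U_M=0$ has constant risk $I$, and $U_S=qx/r^2$.

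One function *dominates* another if its risk is nowhere larger and somewhere smaller. It is *admissible* if no function of this form dominates it.

We use Hardy's inequality
$$q^2\int r^{-2}\psi^2dx\le4\int\|\nabla\psi\|^2dx,\qquad\psi\in H^1, \tag{2.2}$$
whose constant is sharp on $\mathcal C_c^\infty(\mathbb R^p\setminus\{0\})$. We also use the standard consequence of the Schwarz inequality
$$\frac{\|\nabla(g*\pi)\|^2}{g*\pi}\le\frac{\|\nabla g\|^2}{g}*\pi \tag{2.3}$$
for a non-negative $g\in W^{1,1}$ and a non-negative measure $\pi$, with $0/0=0$. Finally, set
$$J(a;U)=\int_{a>0}\|\nabla\log a+U\|^2a\,dx.$$

The following proposition shows that neither the dimension bound nor the leading gain at infinity in (1.1) can be improved.

**PROPOSITION 2.1.** (i) *If $p\le2$, then $G_M$ is admissible.*

(ii) *If $p\ge3$ and $R(\mu,U)\le I$ for all $\mu$, then*
$$\liminf_{\|\mu\|\to\infty}\|\mu\|^2\{I-R(\mu,U)\}\le q^2,$$
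*with equality for $U=U_S$.*

PROOF. For a compactly supported Lipschitz function $\psi$, (2.3) gives $J(f*\psi^2;0)\le4\int\|\nabla\psi\|^2$.

For (i), take $\psi_n=\min\{1,(1-\log r/\log n)_+\}$. Then $f*\psi_n^2\to1$ and $\int\|\nabla\psi_n\|^2\to0$, so Lemma 2 applies.

For (ii), Lemma 2 gives $\int\{I-R(\mu,U)\}\psi^2d\mu\le4\int\|\nabla\psi\|^2$. Suppose that $I-R\ge c\|\mu\|^{-2}$ outside a ball. By dilation, (2.2) then holds on $\mathcal C_c^\infty(\mathbb R^p\setminus\{0\})$ with $c$ in place of $q^2$. Hence $c\le q^2$. Lemma 1 gives $I-R(\mu,U_S)=q^2E[r^{-2}]$, so equality for $U_S$ follows from Fatou's lemma. □

## 3. A Pythagorean inequality

Define
$$k(x)=(1+\|x\|)^{-5/2},\qquad \gamma(z)=\frac{(4\|\nabla\sqrt f\|^2+7f)(-z)}{I+7},\qquad\Lambda=\frac{I+7}{E\,k(Z)}.$$
Then $\gamma$ is a probability density and $\Lambda\ge7$. We perturb $U_S$ by the field
$$Y(x)=-\frac{q\,x}{r^2\sqrt{1+r}}+\frac1{48}\int(x-z)\,k(x-z)\,\gamma(z)\,dz. \tag{3.1}$$
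The numerical constants have not been optimized.

**THEOREM 3.1.** *Let $p\ge3$ and let $f$ have finite Fisher information. Put $U_\tau=U_S+\tau Y$, where*
$$0<\tau\le\min\Big\{\frac1{12q},\ \frac q{800\Lambda}\Big\}.$$
*Then, for every $\mu$, the inequality (1.2) holds and*
$$R(\mu,U_S)-R(\mu,U_\tau)\ \ge\ \frac{\tau q}4\,E\Big[\frac1{r(1+r)^{3/2}}\Big]>0.$$

PROOF. Write $\mathcal LX=\operatorname{div}X-U_S\cdot X$ and $b=r^{-1}(1+r)^{-3/2}$. For radial fields,
$$\mathcal L\{y(r)x/r^2\}=y'(r)/r. \tag{3.2}$$
In particular $\operatorname{div}U_S=\|U_S\|^2$, so Lemma 1 gives (1.1) under the present assumption. The same lemma gives
$$R(\mu,U_S)-R(\mu,U_\tau)=2\tau E[\mathcal LY]-\tau^2E\|Y\|^2. \tag{3.3}$$

We first bound $\mathcal LY$ from below. By (3.2), the first term of (3.1) contributes $qb/2$. Put $K_z=(x-z)k(x-z)$ and $s=\|x-z\|$. Then
$$\operatorname{div}K_z\ge(p-\tfrac52)k(x-z)\ge\tfrac q2k(x-z),\qquad U_S\cdot K_z\le q\,r^{-1}(1+s)^{-3/2}.$$
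If $1+s\le r/4$, the last bound is at most $qk(x-z)/4$. Otherwise $1+s\ge(1+r)/5$, and it is at most $5^{3/2}qb\le12qb$. Thus $\mathcal LK_z\ge qk(x-z)/4-12qb$ for every $z$. Averaging over $\gamma$ yields
$$\mathcal LY\ge\frac q4\,b+\frac q{192}\,k*\gamma. \tag{3.4}$$

Next we bound $\|Y\|^2$. Since $(1+r)^{3/2}\le1+\frac32r(1+r)$, we have $r^{-2}(1+r)^{-1}\le k/r^2+\frac32b$. Also $\|K_z\|^2\le k(x-z)$. Jensen's inequality therefore gives
$$\|Y\|^2\le\frac{2q^2k}{r^2}+3q^2b+\frac{k*\gamma}{1152}. \tag{3.5}$$

Only the first term of (3.5) is not controlled pointwise by (3.4). Apply (2.2) to $\psi_\mu\sqrt k$, noting that $\|\nabla\sqrt k\|\le\frac54\sqrt k$. This gives
$$q^2E[k/r^2]\le2\int k\,\Big(4\|\nabla\psi_\mu\|^2+\frac{25}4\psi_\mu^2\Big)dx\le2(I+7)\,(k*\gamma)(\mu). \tag{3.6}$$
From $k(x+y)\ge k(x)k(y)$ we obtain
$$(k*\gamma)(\mu+Z)\ge k(Z)\,(k*\gamma)(\mu). \tag{3.7}$$
Hence $q^2E[k/r^2]\le2\Lambda E[k*\gamma]$, and
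$$E\|Y\|^2\le3q^2E[b]+\Big(4\Lambda+\frac1{1152}\Big)E[k*\gamma].$$

By (3.4) and the choice of $\tau$, it follows that $\tau E\|Y\|^2\le E[\mathcal LY]$. So (3.3) is at least $\tau E[\mathcal LY]$. This is at least $\tau qE[b]/4$, which is the second assertion. It is also at least $\tau^2E\|Y\|^2=E\|G_S-G_\tau\|^2$, which together with (1.1) gives (1.2). □

A restricted Bayes argument in the manner of Hodges and Lehmann (1952) now gives an admissible improvement. Let $\phi$ be the standard normal density on $\mathbb R^p$.

**THEOREM 3.2.** *Under the assumptions of Theorem 3.1, the integral $\int R(\mu,U)\phi(\mu)d\mu$ has an almost everywhere unique minimizer $U_*$ in*
$$\mathcal K=\{U: R(\mu,U)\le R(\mu,U_\tau)\text{ for all }\mu\}.$$
*The function $G_*$ is admissible, and its risk is strictly smaller than that of $G_S$ at every $\mu$.*

PROOF. Put $a=f*\phi>0$. Members of $\mathcal K$ satisfy $E\|U\|^2\le4I$ for all $\mu$, so $\mathcal K\subset L^2(a\,dx)$. The set $\mathcal K$ is non-empty and convex, and it is closed by Fatou's lemma. By Lemma 2, the minimizer is the projection of $-\nabla\log a$ onto $\mathcal K$, which exists and is unique. A field whose risk is nowhere larger than that of $U_*$ is also a minimizer in $\mathcal K$, and so equals $U_*$. Strictness follows from Theorem 3.1. □

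Like $G_S$ itself, these functions need not have a root in $\mu$ for every $f$. Suppose that $f$ is positive and $\mathcal C^1$, and that the range of $-\nabla\log f$ is closed and convex. This holds in all four subfamilies $\mathcal S_1,\mathcal S_2,\mathcal I_1,\mathcal I_2$ of OY, where the range is $\mathbb R^p$, a ball or a box.

Projecting $U(x)$ onto this range reduces $\|G\|$ pointwise, and strictly so when $U(x)$ lies outside it. Hence the projected $G_\tau$ has a root and retains the strict improvement. The admissible $G_*$ has a root for almost every $x$ without modification.

## 4. Spherical $t$ case

Let $f(x)\propto(1+r^2/\nu)^{-(p+\nu)/2}$ with $\nu>0$, and define
$$u_B(x)=\int_0^1t^{p-3}f(tx)\,dt,\qquad U_B=-\nabla\log u_B.$$
The construction is of the type of Brewster and Zidek (1974), and we use the integral expression of the risk difference of Kubokawa (1994). That method ordinarily relies on a monotone likelihood ratio for $\|x\|$. This fails here, because the ratio tends to one at infinity. Lemma 3 provides a substitute.

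**THEOREM 4.1.** *For every $p\ge3$ and $\nu>0$, the function $G_B$ is admissible and dominates $G_S$. The risks are equal at $\mu=0$, and the improvement is strict at every $\mu\ne0$.*

PROOF. By a change of scale, assume that $f(r)\propto(1+r^2)^{-\beta}$ with $\beta>p/2$.

*Dominance.* Let $N(r)$ be the mean of $f(x-\mu)$ over $\|x\|=r$. Set
$$M=\frac Nf,\qquad A(r)=\int_0^rs^{q-1}N(s)\,ds,\qquad A_0(r)=\int_0^rs^{q-1}f(s)\,ds.$$
Then $u_B=r^{-q}A_0$ and $U_B=U_S-y(r)x/r^2$, where
$$y(r)=\frac{r^qf(r)}{A_0(r)}=\Big\{\int_0^1t^{q-1}\Big(\frac{1+r^2}{1+t^2r^2}\Big)^\beta dt\Big\}^{-1}.$$
The function $y$ decreases from $q$ to $0$ with $y'<0$ for $r>0$, and $ry'=y(q+rf'/f-y)$ is bounded. The function $A$ is bounded by (2.2). Lemma 1, (3.2) and an integration by parts give
$$
\begin{aligned}
R(\mu,U_S)-R(\mu,U_B)&=\omega_p\int_0^\infty(-2y'r^qN-y^2A')\,dr\\
&=2\omega_p\int_0^\infty(-y')\,r^qf\,\Big(M-\frac A{A_0}\Big)dr.
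\end{aligned}
$$
This vanishes at $\mu=0$.

Let $\mu\ne0$. A centered ball has strictly more $f$-mass than any other translate of it, and $\|x\|^{-2}1\{\|x\|<r\}$ is a mixture of indicators of centered balls. Hence $A(r)<A_0(r)$ for $0<r\le\infty$. So $M\ge A/A_0$ wherever $M\ge1$.

By Lemma 3, $M'\ge0$ wherever $M<1$. Therefore $M(r)<1$ implies $M(s)\le M(r)$ for all $s<r$. Since $A(r)/A_0(r)$ is a weighted mean of these values, $M\ge A/A_0$ holds in this case too. The inequality is strict for large $r$, because $M(r)\to1$.

*Admissibility.* The law of $Z$ is a normal variance mixture with an inverse gamma variance $V$. The inverse gamma law is self-decomposable (Halgreen, 1979; see also Bosch and Simon, 2013). That is, for $0<t<1$, the variable $V/t^2$ has the law of $V+V_t$ with an independent $V_t\ge0$. Hence
$$t^pf(t\,\cdot)=f*Q_t,$$
where $Q_t$ is the normal variance mixture with variance $V_t$. The Laplace transforms show that $Q_t$ is weakly continuous in $t$.

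Put $H_n(s)=(1-s/n)_+^2$. The finite measure $\pi_n=\int_0^1t^{-3}H_n(-\log t)Q_t\,dt$ has the marginal
$$a_n(x)=\int_0^1t^{q-1}H_n(-\log t)f(tx)\,dt\ \uparrow\ u_B(x).$$
With $v=\log r$ and the integrable function $g(v)=e^{qv}f(e^v)$, write
$$B_n(v)=r^qa_n=\int_0^\infty g(v-s)H_n(s)\,ds,\qquad B(v)=r^qu_B.$$
Then $B'=g$ and $B_n'=g+D_n$, where $D_n=\int_0^ng(v-s)H_n'(s)ds$. The Schwarz inequality gives $D_n^2/B_n\le4n^{-2}\int_0^ng(v-s)ds$. Thus
$$
\begin{aligned}
J(a_n;U_B)&=\omega_p\int\Big(\frac{g+D_n}{B_n}-\frac gB\Big)^2B_n\,dv\\
&\le2\omega_p\int\frac{g^2}{B_n}\Big(1-\frac{B_n}B\Big)^2dv+\frac{8\omega_p}n\int g\,dv.
\end{aligned}
$$
Since $f$ decreases, $g(v-s)\ge e^{-qs}g(v)$, so $B_n\ge B_1\ge cg$ for some $c>0$. Dominated convergence gives $J(a_n;U_B)\to0$, and Lemma 2 completes the proof. □

Differentiating $u_B$ shows that $\|U_B\|\le\max|f'/f|$. The equation $G_B=0$ therefore has a root for every $x$.

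*Example 4.1.* For the spherical Cauchy distribution in $\mathbb R^3$, the admissible improvement is
$$G_B=\frac{4(x-\mu)}{1+\|x-\mu\|^2}-\Big[1-\frac{2r}{(1+r^2)\{r+(1+r^2)\arctan r\}}\Big]\frac x{r^2}.$$

## 5. Harmonic prior case

We return to a general $f$. The harmonic prior $u_C(\mu)d\mu$ has the marginal $u_H=f*u_C$. Its generalized Bayes field is $U_H=-\nabla\log u_H$. The following identity extends that of Stein (1981) for the normal case.

**THEOREM 5.1.** *If $p\ge3$ and $f$ has finite Fisher information, then*
$$E\|G_M\|^2=E\|G_H\|^2+E\|G_M-G_H\|^2+2c_pE\Big[\frac{f(x)}{u_H(x)}\Big].$$
*In particular, $G_H$ dominates $G_M$.*

PROOF. The function $u=u_H$ is locally bounded away from zero and satisfies $\triangle u=-c_pf$. By (2.3), $g=\|\nabla u\|^2/u$ is locally integrable. For mollifiers $\eta_n$ and $u_n=u*\eta_n$, the functions $\|\nabla u_n\|^2/u_n\le g*\eta_n$ are locally uniformly integrable. We may therefore pass to the limit in $\triangle\log u_n=\triangle u_n/u_n-\|\nabla\log u_n\|^2$. This gives
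$$\operatorname{div}U_H=\|U_H\|^2+c_pf/u$$
in the sense of distributions. Consequently, for $\psi\in\mathcal C_c^\infty$,
$$4\int\|\nabla\psi\|^2=\int\|2\nabla\psi+U_H\psi\|^2+\int\big(\|U_H\|^2+2c_pf/u\big)\psi^2.$$
This identity shows that multiplication by $U_H$ and by $\sqrt{f/u}$ is bounded from $H^1$ to $L^2$. It thus extends to $\psi=\psi_\mu$. □

Dominance over $G_M$ needs no tail condition. Admissibility does.

### 5.1. The case of a finite $\log\log$ moment

**THEOREM 5.2.** *Let $p\ge3$ and let $f$ have finite Fisher information. If $E\log\log(3+\|Z\|)<\infty$, then $G_H$ is admissible.*

PROOF. For $0<\varepsilon\le1$, put
$$\ell(r)=2\log\{1+\varepsilon\log(1+r)\},\qquad v=u_Ce^{-\ell},\qquad a=f*v. \tag{5.1}$$
By Lemma 4 and dominated convergence, $J(a;U_H)\to0$ as $\varepsilon\to0$. The prior $v$ is improper, so it must be truncated.

Fix $\varepsilon$ and set
$$\eta_n=\min\{r,1,(2-r/n)_+\},\qquad\pi_n=v\,(1-r^2)_++v\eta_n^2,\qquad a_n=f*\pi_n.$$
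Each $\pi_n$ is integrable, is at most $v$, and equals $v$ for $r\le n$. Both $\pi_n-v$ and its gradient tend to zero uniformly. So $a_n\to a$ and $\nabla a_n\to\nabla a$ almost everywhere.

Since $\|\nabla\log v\|\le p/r$,
$$\frac{\|\nabla(v\eta_n^2)\|^2}{v\eta_n^2}\le g:=(p+4)^2\,v\,\min\{1,r^{-2}\}.$$
The factor $e^{-\ell}$ makes $g$ integrable. Apply (2.3) to the two parts of $\pi_n$, differentiating $f$ in the first and the prior in the second. As $\|\nabla a\|^2/a$ is subadditive in $a$, we obtain
$$\|\nabla a_n\|^2/a_n\le4\|\nabla\sqrt f\|^2*\{v(1-r^2)_+\}+f*g.$$
The right-hand side is integrable and free of $n$, and it also bounds $\|\nabla a\|^2/a$. Since $J(a;U_H)<\infty$, the function $\|U_H\|^2a$ is integrable as well. Dominated convergence gives $J(a_n;U_H)\to J(a;U_H)$.

Now choose $\varepsilon_j\to0$ and $n_j\to\infty$ so that the corresponding values of $J$ tend to zero. The priors tend pointwise to $u_C$, so the lower limit of their marginals is at least $u_H>0$. Lemma 2 applies. □

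### 5.2. The case of heavier tails

**THEOREM 5.3.** *For every $p\ge3$ and $0<\alpha<1$, there is a positive, even, $\mathcal C^\infty$ density $f$ with finite Fisher information and*
$$E\{\log\log(3+\|Z\|)\}^\alpha<\infty$$
*for which $G_H$ is inadmissible.*

PROOF. The density will have many small, distant peaks, and the improvement will shrink a little toward each of them. Fix $\alpha<\alpha_1<\alpha_2<1$ and a large integer $j_0$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $p,\alpha_1,\alpha_2$, and not on $j_0$.

*The density.* For $j\ge j_0$, set
$$D_j=2^j,\qquad s_j=(jD_j^2)^{1/p},\qquad T_j=j^{(1-\alpha_2)/q},\qquad\lambda_j=D_j^{-q}(\log j)^{-1-\alpha_1},$$
$$\Gamma_j=\{z\in s_j\mathbb Z^p:1.2D_j\le\|z\|\le1.8D_j\}.$$
Then $\varepsilon_j:=\lambda_j\,\#\Gamma_j\asymp j^{-1}(\log j)^{-1-\alpha_1}$. Take $j_0$ so large that $\sum\varepsilon_j\le1$ and $s_j\le D_j/5$. Define
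$$F=\delta_0+\sum_{j\ge j_0}\lambda_j\sum_{z\in\Gamma_j}\delta_z,\qquad f=\frac{F*\phi}{F(\mathbb R^p)}.$$
This density is positive, even and smooth, and $I\le p$ by (2.3). The moment condition holds because $\sum\varepsilon_j(\log j)^\alpha<\infty$.

We use two counting facts for a given point $x$.

(a) The atoms $z$ with $\|x-z\|<\|x\|/2$ belong to at most three sets $\Gamma_j$, and for these $\|x\|\le4D_j$.

(b) If $\|x\|\le4D_j$, at most one $z\in\Gamma_j$ has $\|x-z\|<s_j/2$. For $e\in\{2,q\}$, comparison with an integral bounds the sum of $\|x-z\|^{-e}$ over the other points of $\Gamma_j$ by $Cs_j^{-p}D_j^{p-e}$.

We have $\phi*u_C\asymp(1+r)^{-q}$ and $\|\nabla(\phi*u_C)\|\le C(1+r)^{-q}$. Hence $U_H$ is bounded. Moreover,
$$u_H\asymp(1+r)^{-q}. \tag{5.2}$$
The lower bound comes from the atom at zero. For the upper bound, the atoms with $\|x-z\|\ge r/2$ contribute at most $C(1+r)^{-q}$. By (b), each set in (a) contributes at most $C\lambda_j(1+D_j^2s_j^{-p})\le CD_j^{-q}$.

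*The perturbation.* For $s=\|y\|$, put
$$X_j(y)=\frac y{(1+s)^2(1+s/T_j)^q},\qquad P_j(y)=\frac1{(1+s)^2(1+s/T_j)^{q+1}}.$$
Direct calculation gives
$$\operatorname{div}X_j\ge P_j\ge\|X_j\|^2,\qquad\|X_j\|\le T_j^qs^{1-p},\qquad P_j\le T_j^qs^{-p}.$$
The balls $B(z,s_j/2)$, for $z\in\Gamma_j$ and $j\ge j_0$, are disjoint. Let $\chi(t)=\min\{1,(2-4t)_+\}$. Define
$$\Phi(x)=D_j^{-q}\chi(\|x-z\|/s_j)X_j(x-z)\quad\text{on }B(z,s_j/2),$$
and $\Phi=0$ outside these balls.

On each ball, $D_j^{-q}/u_H\asymp1$ by (5.2). So $\Phi/u_H$ and its divergence are bounded. By Lemma 1,
$$R(\mu,U_H)-R(\mu,U_H+\tau\Phi/u_H)=E[V],\qquad V=\frac{2\tau\operatorname{div}\Phi}{u_H}-\frac{\tau^2\|\Phi\|^2}{u_H^2}.$$
Fix $\tau>0$, independently of $j_0$, so that $\tau D_j^{-q}/u_H\le1$ on the balls. On $B(z,s_j/2)$ we then have
$$V(x)\ge c\,\chi(\|x-z\|/s_j)P_j(x-z)-CT_j^qs_j^{-p}.$$

Put $\zeta(x)=(1+r)^{-2}\{j_0+\log(1+r)\}^{-\alpha_2}$, and note that
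$$T_j^qs_j^{-p}=j^{-\alpha_2}D_j^{-2}\le C\zeta(x)\qquad\text{if }r\le4D_j. \tag{5.3}$$
Thus $V\ge-C\zeta$ everywhere. We claim that
$$V(x)\ge cP_j(x-z)-C\zeta(x)\qquad\text{for all }x,\ j\ge j_0,\ z\in\Gamma_j. \tag{5.4}$$
For $\|x-z\|\le s_j/4$ this has just been shown. Elsewhere it suffices to check $P_j(x-z)\le C\zeta(x)$. If $r\le4D_j$, this follows from (5.3). If $r>4D_j$, it follows from $P_j(x-z)\le Cjr^{-3}$ and $j_0\le j\le2\log r$.

*The risk difference.* We have
$$P_j(x+y)\ge(1+\|y\|)^{-p-1}P_j(x),\qquad\zeta(x+y)\le(1+\|y\|)^3\zeta(x).$$
So $V*\phi$ also satisfies (5.4). Let $P^*(\mu)=\sup_{j,\,z\in\Gamma_j}P_j(\mu+z)$. Summing over the atoms of $F$ and using $\Gamma_j=-\Gamma_j$, we find
$$F(\mathbb R^p)E[V]\ge cP^*(\mu)+c\sum_j\varepsilon_jP_j(\mu)-C\zeta(\mu)-C\sum_j\lambda_j\sum_{z\in\Gamma_j}\zeta(\mu+z). \tag{5.5}$$

In the first sum, $P_j(\mu)\ge c(1+\|\mu\|)^{-2}$ whenever $j\ge\|\mu\|^{q/(1-\alpha_2)}$. Hence
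$$\sum_j\varepsilon_jP_j(\mu)\ge\frac{c}{(1+\|\mu\|)^2\{j_0+\log(1+\|\mu\|)\}^{\alpha_1}}\ge c\,j_0^{\alpha_2-\alpha_1}\zeta(\mu).$$

In the last sum of (5.5), the atoms with $\|\mu+z\|\ge\|\mu\|/2$ contribute at most $C\zeta(\mu)$. Apply (a) and (b) at $x=-\mu$ to the rest. In each of the at most three sets $\Gamma_j$, all atoms but one contribute together at most
$$C\lambda_js_j^{-p}D_j^q\le Cj^{-1}D_j^{-2}\le C\zeta(\mu).$$
For the remaining atom, put $d=\|\mu+z\|$. If $d\ge D_j^{1/2}$, then by (5.3)
$$\lambda_j\zeta(\mu+z)\le CD_j^{-2}j^{-\alpha_2}\le C\zeta(\mu).$$
If $d<D_j^{1/2}$, then $(1+d/T_j)^{q+1}\le CD_j^q$, and so
$$\lambda_j\zeta(\mu+z)\le j_0^{-\alpha_2}D_j^{-q}(1+d)^{-2}\le Cj_0^{-\alpha_2}P^*(\mu).$$

The right-hand side of (5.5) is therefore at least
$$(c-Cj_0^{-\alpha_2})P^*(\mu)+(cj_0^{\alpha_2-\alpha_1}-C)\zeta(\mu).$$
For large $j_0$ this is positive at every $\mu$. □

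## 6. Electrostatic views

The function $G_S$ comes from a unit point charge, and the constructions above spread this charge in different ways. For the field (3.1),
$$\operatorname{div}(u_CU_\tau)=(1-\tau)c_p\delta_0+\tau u_C\mathcal LY.$$
So the point charge is reduced by the fraction $\tau$ and surrounded by a cloud, which is positive by (3.4).

The potential $u_B$ satisfies $\triangle u_B=f'(r)/r$, so its charge density is proportional to $-f'(r)/r$. The charge density of $u_H$ is $f$ itself. The two are proportional in the normal case, where Theorems 4.1 and 5.2 correspond to the same estimator.

Corollary 6.2 of OY extends (1.1) to several point charges, in the spirit of the multiple shrinkage of George (1986). This version can also be improved for every $f$.

**COROLLARY 6.1.** *Let $p\ge3$ and let $f$ have finite Fisher information. Let $u=\sum_{i=1}^n\alpha_iu_C(x-m_i)$, with $\alpha_i>0$ and distinct points $m_1=0,m_2,\dots,m_n$. Put $U=-\nabla\log u$ and $w=\alpha_1u_C/u$. For all sufficiently small $\tau>0$,*
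$$R(\mu,U+\tau wY)<R(\mu,U)\qquad\text{for every }\mu.$$

PROOF. The risk of $U$ is finite by (2.2). The function $w$ is Lipschitz, takes values in $[0,1]$, and satisfies $\nabla\log w=U-U_S$. By Lemma 1, the risk difference is
$$2\tau E[w\mathcal LY]-\tau^2E[w^2\|Y\|^2].$$
The function $\mu\mapsto E[w(\mu+Z)k(Z)]$ is continuous and positive, and has a positive limit at infinity. So its infimum $\kappa$ is positive. By (3.5)–(3.7), with $\Lambda'=(I+7)/\kappa$,
$$E[w^2\|Y\|^2]\le3q^2E[wb]+\Big(4\Lambda'+\frac1{1152}\Big)E[w\,(k*\gamma)].$$
Comparison with (3.4) proves the assertion for $\tau\le\min\{1/(12q),q/(800\Lambda')\}$. □

## Appendix

Lemmas 1 and 2 are known tools, stated in the form needed here. The first is the integration by parts of Stein (1981) and Hyvärinen (2005). The second combines the identity behind Brown (1971) and denoising score matching (Vincent, 2011) with the method of Blyth (1951). Lemma 3 serves Theorem 4.1, and Lemma 4 serves Theorem 5.2.

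**LEMMA 1.** *Suppose that $R(\mu,U)<\infty$, and that a field $X\in W^{1,1}_{\rm loc}$ satisfies $\|X\|^2+|\operatorname{div}X|\le C(1+r^{-2})$. Then*
$$R(\mu,U)-R(\mu,U+X)=E\big[2\operatorname{div}X-2U\cdot X-\|X\|^2\big].$$

PROOF. The equality $2\int\psi X\cdot\nabla\psi=-\int\psi^2\operatorname{div}X$ holds for $\psi\in\mathcal C_c^\infty$. Both sides are continuous on $H^1$ by (2.2), so it holds for $\psi_\mu$. Now expand the square in (2.1). □

**LEMMA 2.** *Let $p\ge1$, and suppose that $R(\mu,U)\le I$ for all $\mu$. For a finite measure $\pi$ and $a=f*\pi$,*
$$\int\{R(\mu,U)-I\}\pi(d\mu)=J(a;U)-J(a;0).$$
*If finite measures $\pi_n$ have marginals $a_n$ with $\liminf a_n>0$ almost everywhere and $J(a_n;U)\to0$, then $G_M-U$ is admissible.*

PROOF. We have
$$R(\mu,U)-I=\int\{\|U\|^2f(x-\mu)+2U\cdot\nabla f(x-\mu)\}dx.$$
Since $E\|U\|^2\le4I$, Fubini's theorem applies. Also $J(a;0)<\infty$ by (2.3). Completing the square gives the identity.

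If the risk of $U'$ is nowhere larger than that of $U$, the identity gives $J(a_n;U')\le J(a_n;U)$. Hence $\int\|U-U'\|^2a_n\le4J(a_n;U)\to0$. By Fatou's lemma, $U'=U$ almost everywhere. □

**LEMMA 3.** *Let $\beta>p/2$, and let $\langle\cdot\rangle$ denote the mean over $\xi$ in the unit sphere of $\mathbb R^p$. For $r,d>0$, put*
$$N(r,d)=\big\langle(1+r^2+d^2-2rd\xi_1)^{-\beta}\big\rangle,\qquad M=(1+r^2)^\beta N.$$
*If $\partial_rM(r,d)<0$, then $M(r,d)>1$.*

PROOF. With $\theta=d/\sqrt{1+r^2}$ and $\eta=r/\sqrt{1+r^2}$,
$$M=\big\langle(1+\theta^2-2\theta\eta\xi_1)^{-\beta}\big\rangle.$$
This is even and convex in $\eta$, and so non-decreasing for $\eta\ge0$. As $r$ grows, $\eta$ increases and $\theta$ decreases. Thus $\partial_rM<0$ forces $\partial_\theta M>0$, that is, $\partial_dN>0$. Since
$$\partial_dN=2\beta\big\langle(r\xi_1-d)(1+r^2+d^2-2rd\xi_1)^{-\beta-1}\big\rangle,$$
it follows that $d<r$. As $M(r,0)=1$, it suffices to show that $\partial_dN$ is positive at all smaller positive values of $d$.

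Write $1+r^2+d^2-2rd\xi_1=L(1-2t\xi_1+t^2)$, where
$$2\sqrt L=\sqrt{1+(r+d)^2}+\sqrt{1+(r-d)^2},\qquad t=rd/L\in(0,1).$$
For $0<d<r$, both $L$ and $t$ increase with $d$. Indeed, $\sqrt L$ is even and convex in $d$, and $2t/(1+t^2)=2rd/(1+r^2+d^2)$.

We use the classical formula
$$S_s(t):=\big\langle(1-2t\xi_1+t^2)^{-s}\big\rangle={}_2F_1(s,\,s+1-\tfrac p2;\,\tfrac p2;\,t^2).$$
Since $S_\beta'=2\beta\langle(\xi_1-t)(1-2t\xi_1+t^2)^{-\beta-1}\rangle$, we obtain
$$\partial_dN=2\beta d\,L^{-\beta-1}S_{\beta+1}(t)\Big\{\frac{r^2e(t)}L-1\Big\},$$
where
$$e(t)=1+\frac{S_\beta'(t)}{2\beta tS_{\beta+1}(t)}=1+\frac{2\beta+2-p}p\cdot\frac{{}_2F_1(\beta+1,\beta+2-\frac p2;\frac p2+1;t^2)}{{}_2F_1(\beta+1,\beta+2-\frac p2;\frac p2;t^2)}.$$
Both series have positive coefficients, and the ratio of their $n$-th coefficients is $p/(p+2n)$, which decreases. So $e(t)$ is positive and decreasing. Hence $r^2e(t)/L$ decreases in $d\in(0,r)$, which proves the claim. □

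**LEMMA 4.** *With the notation (5.1), if $E\ell(\|Z\|)<\infty$, then*
$$J(a;U_H)\le2c_p\{\varepsilon+E\ell(\|Z\|)\}.$$

PROOF. The function $\ell$ is increasing and concave with $\ell(0)=0$, and hence subadditive. The function $h=e^{-\ell}$ is decreasing and convex. For $r>0$,
$$\triangle v=r^{-q}\{h''+(1-q)h'/r\}\ge0.$$
The flux of $\nabla v$ through the sphere of radius $r$ is $-c_ph(1+r\ell'/q)$. It tends to $-c_p$ at zero and to $0$ at infinity. Thus $\triangle v=c_p(\sigma-\delta_0)$, where $\sigma$ is the density of a random vector $W$ with $P(\|W\|>r)=h(1+r\ell'/q)$. Consequently
$$E\ell(\|W\|)=\int_0^\infty\ell'h\,dr+\frac1q\int_0^\infty r\ell'^2h\,dr\le1+\frac{4\varepsilon}{3q}\le1+2\varepsilon. \tag{A.1}$$

First suppose that $f\in\mathcal C_c^\infty$. Put $u=f*u_C$ and $\theta=a/u\in(0,1]$. Then
$$\operatorname{div}\{(\log\theta)\nabla a-\theta\nabla u\}=a\|\nabla\log\theta\|^2+(\log\theta)\triangle a-\theta\triangle u.$$
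The flux of the field on the left through a large sphere is $O\{h(r)(1+\ell(r))\}$, which tends to zero. Insert $\triangle a=c_p(f*\sigma-f)$ and $\triangle u=-c_pf$, and use $\log\theta-\theta\le-1$. With $W$ independent of $Z$, this gives
$$\frac{J(a;U_H)}{c_p}=\int(\log\theta-\theta)f-\int(\log\theta)\,f*\sigma\le-1+E[-\log\theta(Z+W)].$$

Let $Z'$ be an independent copy of $Z$. Both $u_C(x-Z')$ and $h(\|x-Z'\|)$ are decreasing functions of $\|x-Z'\|$. Chebyshev's association inequality therefore gives $\theta(x)\ge Eh(\|x-Z'\|)$. By Jensen's inequality, $-\log\theta(x)\le E\ell(\|x-Z'\|)$. Subadditivity now yields
$$E[-\log\theta(Z+W)]\le E\ell(\|W\|)+2E\ell(\|Z\|).$$
Together with (A.1), this proves the bound.

For general $f$, choose $\mathcal C_c^\infty$ densities $f_n\to f$ in $L^1\{(1+\ell)dx\}$. The kernels $u_C$, $v$ and their gradients belong to $L^1+L^\infty$. So their convolutions with $f_n$ converge almost everywhere along a subsequence. Fatou's lemma completes the proof. □
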